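# A Short Proof of the Error Bound for Approximate Bayes Factors in Complex Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen (2013) approximates the Bayes factor of a system of multivariate regressions by inserting estimated error variances into the known-variance formula, and derives a relative error of order $1/n$ from Laplace's method. We give a short, direct proof. The Bayes factor is a ratio of two Wishart averages of a normal density, and one Taylor expansion about the Wishart mean handles both. The resulting bound, $O((1+T)^2/n)$ with $T$ the Wald statistic, is uniform over designs, tuning parameters and prior covariance matrices, singular or not. It gives Wen's rate when $T$ is bounded. We show that this condition, which the original statement omits, cannot be dropped, and we find the factor that restores the rate under fixed alternatives.

## 1 Introduction

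Genetic association analyses compare very many regression models and therefore rely on Bayes factors in closed form. An error bound for such a formula has to tolerate degenerate priors and designs, as two applications from Wen (2013) show.

**Motivating Example 1: Tissue-Specific Effects.** A variant may alter gene expression in only some tissues. The prior covariance of its effects is then singular. If effects are measured in residual standard deviations, this covariance also depends on the unknown error variances.

**Motivating Example 2: Fine-Mapping across Studies.** Neighboring variants can be exactly collinear, and the participating studies can differ greatly in size.

The main theorem of Wen (2013), Proposition 1 of that paper, gives a plug-in Bayes factor with relative error $O(1/n)$ in a model covering both examples. Its derivation inverts a partitioned precision matrix and factors two integrands according to a tuning parameter. It then maximizes the exponent, computes a Hessian and appeals to the remainder in Laplace's method. Collinear designs and singular priors need further arguments. The related results of Wen (2012, 2014) and Wen and Stephens (2014) also rest on Laplace's method, and we know of no other proof.

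The theorem is printed without a condition on signal strength. However, the amplitudes in its Laplace integrals contain exponentials of the Wald statistic $T$, so the constant in the remainder depends on $T$. If $T$ may grow freely, the statement is false (section 4.2). The appropriate setting is bounded $T$, which includes the null hypothesis and local alternatives. This setting is familiar from Kass and Vaidyanathan (1992) and Johnson (2005). Wen (2012) also cautions that one version of the approximation should be accurate in finite samples only near the null.

In this paper, we prove the theorem from Taylor's formula and the Wishart moment generating function. We need no partitioned inverse, maximization or Laplace remainder theorem, and degenerate cases need no separate treatment. The ingredients are classical: the canonical form of the linear model (Anderson, 2003) and the delta method for moments (Cramér, 1946). Wakefield (2009) writes a Bayes factor as a ratio of normal densities, and Verdinelli and Wasserman (1995) express Bayes factors through posterior averages over nuisance parameters. Our contribution is to combine these ideas so that the null model is a special case of the alternative and a single uniform estimate suffices. The whole proof is in Appendix A.

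## 2 The System of Simultaneous Multivariate Regressions (SSMR)

### 2.1 Model and Notation

The model has $s$ independent subgroups,
$$Y_i=X_{c,i}B_{c,i}+X_{g,i}B_{g,i}+E_i,\qquad i=1,\dots,s,$$
where $Y_i$ is $n_i\times r$ and the rows of $E_i$ are independent $\mathrm N(0,\Sigma_i)$. The $q_i$ controlled covariates in $X_{c,i}$ are linearly independent. The $p$ predictors in $X_{g,i}$ are arbitrary. Stacking the vectors $\operatorname{vec}(B_{g,i}')$ gives $\beta_g$, and $\beta_c$ is defined likewise.

Put $n=\min_i n_i$, $\Omega_i=\Sigma_i^{-1}$ and $\Omega=(\Omega_1,\dots,\Omega_s)$. We write $\|\cdot\|$ for the Euclidean norm of all entries, $|\cdot|$ for the determinant of a matrix, $\operatorname{etr}$ for $\exp\operatorname{tr}$, and $\phi(\cdot\,;C)$ for the $\mathrm N(0,C)$ density.

Given $\Omega$, the coefficients have independent priors $\beta_g\sim\mathrm N(0,W)$ and $\beta_c\sim\mathrm N(0,\Psi)$. The $\Sigma_i$ have independent inverse Wishart priors, which in Wen's parameterization read
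$$p(\Omega_i)\propto|\Omega_i|^{(\nu_i+q_i)/2}\operatorname{etr}(-\tfrac12\nu_iH_i\Omega_i).$$
The limiting values $\nu_i=0$ and $H_i=0$ are allowed.

Let $G_i$ be the residual of $X_{g,i}$ after regression on $X_{c,i}$, and let $\hat\beta_g$ be any least squares estimate. Define
$$V^{-1}=\oplus_i\,(G_i'G_i\otimes\Omega_i),$$
keeping this notation even when the matrix is singular. Let $\hat\Sigma_i$ and $\tilde\Sigma_i$ be the maximum likelihood estimates of $\Sigma_i$ in the full model and under $H_0:\beta_g=0$. The Wald statistic $T$ is $\hat\beta_g'V^{-1}\hat\beta_g$ evaluated at $\Sigma_i=\hat\Sigma_i$.

Throughout, $M\ge1$ is a number such that
$$M^{-1}I\preceq\hat\Sigma_i\preceq MI,\qquad \nu_i\le M,\qquad\|H_i\|\le M .$$
Under the model with fixed dimensions and hyperparameters, a fixed $M$ works with probability tending to one, whatever $\beta_g$ is. Constants in $O(\cdot)$ depend only on $r,s,p,M$.

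## 3 Prior Specification

The matrix $W$ may depend on the error variances. We take
$$W=AUA,\qquad A=\oplus_i(I_p\otimes A_i),\qquad A_i\in\{I,\ \operatorname{diag}(\Sigma_i)^{1/2},\ \Sigma_i^{1/2}\}.\tag{1}$$
Here $U$ is any positive semidefinite matrix free of $\Omega$. It may vary with the design and the sample sizes.

These choices cover every prior used in Wen (2013). The first is a prior on the original scale, the second is the scale-invariant prior, and the third includes $W\propto V$. Other forms of dependence are discussed in Appendix B.

## 4 Results on Bayes Factors

**DEFINITION 1.** *For positive definite $W$,*
$$\mathrm{BF}(W)=\lim_{\Psi^{-1}\to0}\frac{p(Y_1,\dots,Y_s\mid W)}{p(Y_1,\dots,Y_s\mid H_0)}.$$
*For singular $W$, $\mathrm{BF}(W)=\lim_{\lambda\downarrow0}\mathrm{BF}(W+\lambda I)$.*

### 4.1 Analytic Results

#### 4.1.1 Exact Bayes Factors

Let the $k_i\le p$ columns of $Q_i$ be an orthonormal basis of the column space of $G_i$. Put $Z_i=Q_i'Y_i$, and stack the $\operatorname{vec}(Z_i')$ into a vector $z$ of length $k=r\sum_ik_i$. Define
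$$F=\oplus_i(Q_i'G_i\otimes I_r),\qquad D=\oplus_i(I_{k_i}\otimes\Sigma_i),\qquad C=D+FWF'.$$
Let $\mathbb E$ denote expectation over independent $\Omega_i\sim\text{Wishart}(d_i,R_i^{-1})$, where
$$d_i=n_i+\nu_i-k_i+r+1,\qquad R_i=\nu_iH_i+n_i\hat\Sigma_i .$$

**LEMMA 1.** *For every positive semidefinite $W$, the limits in Definition 1 exist. With known error variances, the Bayes factor is*
$$\frac{\phi(z;C)}{\phi(z;D)}=|I+V^{-1}W|^{-1/2}\exp\Big(\tfrac12\hat\beta_g'V^{-1}W(I+V^{-1}W)^{-1}V^{-1}\hat\beta_g\Big).\tag{2}$$
*With unknown error variances, it is*
$$\mathrm{BF}(W)=\frac{\mathbb E\,\phi(z;C)}{\mathbb E\,\phi(z;D)}.\tag{3}$$

*Proof.* See Appendix A.1.

**NOTE 1.** This lemma contains both Lemma 1 and Proposition 2 of Wen (2013).

#### 4.1.2 Approximate Bayes Factors

For $\alpha\in[0,1]^s$, Wen's approximation $\mathrm{ABF}(W,\alpha)$ is (2) with $V^{-1}$ and $W$ evaluated at
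$$\check\Sigma_i=\frac{\nu_iH_i+n_i[\alpha_i\hat\Sigma_i+(1-\alpha_i)\tilde\Sigma_i]}{n_i+\nu_i}.$$
The main theorem is the following.

**PROPOSITION 1.** *There is a constant $c_0=c_0(r,s,p,M)$ such that, for every design, every prior (1) and every $\alpha\in[0,1]^s$,*
$$\left|\frac{\mathrm{BF}(W)}{\mathrm{ABF}(W,\alpha)}-1\right|\le\frac{c_0(1+T)^2}{n}$$
*whenever the right side is at most $1$. In particular, if $T=O(1)$, then*
$$\mathrm{BF}(W)=\mathrm{ABF}(W,\alpha)\prod_{i=1}^s\big(1+O(n_i^{-1})\big).\tag{4}$$

*Proof.* See Appendix A.2.

**NOTE 2.** Given the parameters, $z\sim\mathrm N(F\beta_g,D)$. Hence $T$ is bounded in probability under the null and under local alternatives (bounded $F\beta_g$), and there (4) holds with $O_p$ in place of $O$. The subgroup sizes need not be comparable.

#### 4.1.3 Singular Priors

Proposition 1 already covers singular $W$. For such priors Wen replaces $\hat\Sigma_i$ by an estimate fitted under the linear restrictions that $W$ imposes on $\beta_g$. The proposition holds for this variant too (Appendix B). Predictors that a candidate model excludes may be deleted at the outset, so that $p$ and $T$ refer only to those retained.

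### 4.2 Strong Signals

The results of this subsection are not needed for Proposition 1. The first shows that no choice of $\alpha$ makes (4) true without a condition on $T$, and that the factor $(1+T)^2$ is sharp.

**PROPOSITION 2.** *Let $r=s=p=1$, $G'G=n$ and $W=\Sigma=\sigma^2$. Fix $\alpha$, $\nu$ and $H$.*

1. *If $T\to\infty$ and $T=o(\sqrt n)$, then $\log(\mathrm{BF}/\mathrm{ABF})$ is asymptotic to $(1-2\alpha)T^2/(4n)$ when $\alpha\ne\frac12$, and to $T/n$ when $\alpha=\frac12$.*
2. *Under a fixed $\beta_g\neq0$, the quantity $n^{-1}\log(\mathrm{BF}/\mathrm{ABF})$ converges in probability. The limit is nonzero for all but at most one value of $\beta_g^2/\sigma^2$.*

The second restores the rate under fixed alternatives by an explicit factor.

**PROPOSITION 3.** *Suppose that $M^{-1}I\preceq U\preceq MI$, $G_i'G_i\succeq M^{-1}I$ and $\|\hat\beta_g\|\le M$. Put $L_i=n_iR_i^{-1}(\tilde\Sigma_i-\hat\Sigma_i)$. As $n\to\infty$, with no condition on $T$,*
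$$\frac{\mathrm{BF}(W)}{\mathrm{ABF}(W,\mathbf 1)}=\big(1+O(n^{-1})\big)\prod_{i=1}^s|I+L_i|^{(n_i+\nu_i+r+1)/2}\operatorname{etr}\big(-\tfrac12(n_i+\nu_i)L_i\big).$$

*Proofs.* See Appendix C.

## 5 Discussion

The rate $1/n$ has a simple source. The precision matrices have variance $O(1/n)$, and a linear term averages to zero about their mean. For bounded $T$, every estimate within $O(1/n)$ of that mean gives the same rate, so the tuning parameter plays no part in the proof. It does affect the constant: Proposition 2 shows, in the scalar case, that $\alpha=\frac12$ cancels the $T^2/n$ term. This agrees with the numerical experiments of Wen (2013).

Because the bound is uniform in $U$, it survives averaging over any prior on $U$. It therefore applies also to the Bayes factors of candidate models. We have kept $r$, $s$ and $p$ fixed and make no claim for growing dimensions.

## Appendix A. Bayes Factor Derivation

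### A.1 Exact Bayes Factors

*Proof of Lemma 1.* First give $\beta_c$ the flat prior. Split $\mathbb R^{n_i}$ orthogonally into the column space of $X_{c,i}$, the column space of $G_i$ and the remainder. Given the parameters, the three corresponding blocks of $Y_i$ are independent.

- Only the first block involves $B_{c,i}$, and its mean is an invertible affine function of $B_{c,i}$. Its density therefore integrates over $B_{c,i}$ to a constant depending only on $X_{c,i}$ and $r$.
- The second blocks form $z\sim\mathrm N(F\beta_g,D)$. Integrating out $\beta_g$ gives $\phi(z;C)$.
- The third block has density proportional to $|\Omega_i|^{(n_i-q_i-k_i)/2}\operatorname{etr}(-\frac12n_i\hat\Sigma_i\Omega_i)$. Its product with $p(\Omega_i)$ is proportional to the $\text{Wishart}(d_i,R_i^{-1})$ density.

The null model is the case $W=0$. This gives the left side of (2) for known variances and (3) for unknown variances.

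Now $\phi(z;C)\le\phi(0;D)\propto\prod_i|\Omega_i|^{k_i/2}$, which has finite mean, so all these integrals converge. In Definition 1 the normalizing constant of the prior on $\beta_c$ cancels. The remaining factor $\exp(-\frac12\beta_c'\Psi^{-1}\beta_c)$ is at most $1$ and tends to $1$. Dominated convergence therefore gives the limit $\Psi^{-1}\to0$, and likewise the limits $\lambda\downarrow0$ and $\nu_i,H_i\to0$.

Finally, $z=F\hat\beta_g$ and $F'D^{-1}F=V^{-1}$. The equality in (2) follows from the Sylvester and Woodbury identities,
$$|C|=|D|\,|I+V^{-1}W|,\qquad D^{-1}-C^{-1}=D^{-1}FW(I+V^{-1}W)^{-1}F'D^{-1}.\qquad\square$$

### A.2 Approximate Bayes Factors

Let $\hat\Omega=(\hat\Sigma_i^{-1})_i$, and let $\mathcal K$ be the compact set on which $(2M)^{-1}I\preceq\Omega_i\preceq2MI$ for all $i$.

**LEMMA 2.** *Let $\kappa\ge1$, and let $g(\Omega)$ be twice continuously differentiable. Suppose that*

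*(a) the first and second partial derivatives of $g$ are $O(\kappa)$ on $\mathcal K$;*

*(b) $g(\Omega)-g(\Omega^\circ)\le O(\kappa+\|\Omega\|)$ for all $\Omega$ and all $\Omega^\circ\in\mathcal K$.*

*If $\check\Omega=\hat\Omega+O(\kappa/n)$ and $\kappa^2/n$ is sufficiently small, then*
$$\mathbb E\,e^{g(\Omega)}=e^{g(\check\Omega)}\big(1+O(\kappa^2/n)\big).$$

*Proof.* The mean of $\Omega$ is $\bar\Omega=(d_iR_i^{-1})_i=\hat\Omega+O(1/n)$. So the ball of radius $1/(4M)$ about $\bar\Omega$ lies in $\mathcal K$ and contains $\check\Omega$. Subtract a constant to make $g(\bar\Omega)=0$. Then $g(\check\Omega)=O(\kappa^2/n)$ by (a), and we must show that $\mathbb Ee^g=1+O(\kappa^2/n)$.

Put $\Delta=\Omega-\bar\Omega$. For some $c=O(1)$ we have $g\le c\kappa\|\Delta\|$ everywhere. Inside the ball this follows from (a). Outside it follows from (b), since $\|\Delta\|\ge1/(4M)$ there. Consequently
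$$e^{g(\Omega)}-1-\nabla g(\bar\Omega)\cdot\Delta=O\big(\kappa^2\|\Delta\|^2e^{c\kappa\|\Delta\|}\big).\tag{5}$$
Inside the ball this is Taylor's formula, as $\nabla^2e^g=e^g(\nabla^2g+\nabla g\nabla g')$. Outside, each of the three terms on the left obeys the bound separately.

The linear term in (5) has mean zero. Since $c\kappa\le\sqrt n/2$, the right side is $O(\kappa^2/n)\,e^{\sqrt n\|\Delta\|}$. It remains to check that $\mathbb Ee^{\sqrt n\|\Delta\|}=O(1)$.

Since $\|\Delta\|$ is at most $r\sqrt s$ times the largest absolute entry of $\Delta$, the quantity $e^{\sqrt n\|\Delta\|}$ is at most a sum of $2sr^2$ terms $\operatorname{etr}(L\Delta_i)$, with $L$ symmetric, nonrandom and $O(\sqrt n)$. The eigenvalues $\lambda_j$ of $2R_i^{-1}L$ are $O(\sqrt n/n_i)$. The Wishart moment generating function is $\mathbb E\operatorname{etr}(L\Omega_i)=\prod_j(1-\lambda_j)^{-d_i/2}$ when all $\lambda_j<1$. Hence
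$$\log\mathbb E\operatorname{etr}(L\Delta_i)=-\frac{d_i}2\sum_j\big[\log(1-\lambda_j)+\lambda_j\big]=O(n/n_i)=O(1).\qquad\square$$

*Proof of Proposition 1.* We apply Lemma 2 with $\kappa=1+T$, $g=\log\phi(z;C)$ and $\check\Omega=(\check\Sigma_i^{-1})_i$. Taking $c_0$ large makes $\kappa^2/n$ as small as required. Since $T=\sum_i\operatorname{tr}(\hat\Sigma_i^{-1}Z_i'Z_i)$, we have $\|z\|^2\le MT$. Since $\tilde\Sigma_i=\hat\Sigma_i+Z_i'Z_i/n_i$, we have $\check\Omega=\hat\Omega+O(\kappa/n)$.

Put $J=\oplus_i(I_{k_i}\otimes A_i)$. Then $FA=JF$, so
$$C=D+JKJ,\qquad\text{where }K=FUF'\succeq0\text{ is free of }\Omega .$$

For (a), put $N=J^{-1}DJ^{-1}$, $y=J^{-1}z$ and $P=(N+K)^{-1}$. Then
$$-2g=k\log2\pi+2\log|J|+\log|N+K|+y'Py.$$
We have $\partial\log|N+K|=\operatorname{tr}(P\,\partial N)$ and $\partial P=-P(\partial N)P$. Thus $K$ enters the derivatives of $g$ only through factors $P$, and $0\preceq P\preceq N^{-1}$. The matrices $J^{\pm1}$, $N^{\pm1}$ and their first two derivatives are bounded on $\mathcal K$, and $z$ enters quadratically. This proves (a).

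For (b), put $\varepsilon=1/(1+\|\Omega\|)$. Both $D$ and $J^2$ are $\succeq\varepsilon I$, so
$$|C|\ge|\varepsilon I+JKJ|=|\varepsilon I+K^{1/2}J^2K^{1/2}|\ge\varepsilon^k|I+K|.$$
On $\mathcal K$ both are $\preceq2MI$, and the same argument gives $|C|\le(2M)^k|I+K|$. Also $z'C^{-1}z$ is nonnegative everywhere and at most $2M\|z\|^2$ on $\mathcal K$. Therefore
$$g(\Omega)-g(\Omega^\circ)\le\tfrac k2\log\big(2M(1+\|\Omega\|)\big)+M\|z\|^2,$$
which proves (b).

By Lemma 2, the numerator of (3) equals its plug-in value times $1+O(\kappa^2/n)$. So does the denominator, which is the case $U=0$. By (2), the ratio of the plug-in values is $\mathrm{ABF}(W,\alpha)$. $\square$

## Appendix B. Other Estimates and Priors

**Restricted estimates.** The proof uses only that $\check\Sigma_i=\hat\Sigma_i+O(\kappa/n)$. For a given $\beta_g$, fitting $\beta_c$ leaves the residual variance estimate $\hat\Sigma_i+\Theta_i'\Theta_i/n_i$, where $\Theta_i=Z_i-Q_i'G_iB_{g,i}$. Suppose $\beta_g$ is fitted within a linear subspace, and compare the fit with $\beta_g=0$.

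- Least squares gives $\sum_i\|\Theta_i\|^2\le\|z\|^2$.
- Maximum likelihood gives $\sum_in_i\log|I+\hat\Sigma_i^{-1}\Theta_i'\Theta_i/n_i|\le T$, and so $\operatorname{tr}(\hat\Sigma_i^{-1}\Theta_i'\Theta_i)/n_i\le e^{T/n}-1$.

In both cases $\Theta_i'\Theta_i/n_i=O(\kappa/n)$, as required.

**General smooth priors.** Proposition 1 also holds for any fixed, twice continuously differentiable function $W(\Omega)\succeq e^{-M(1+\|\Omega\|)}I$, with $c_0$ depending on that function. On $\mathcal K$, each first or second partial derivative of $D$ or $W$ lies between $-c$ and $c$ times the matrix itself, for some constant $c$. The same is then true of $C$, whatever $F$ is. So $C^{-1/2}(\partial C)C^{-1/2}$ and $C^{-1/2}(\partial^2C)C^{-1/2}$ are bounded, as is $C^{-1}\preceq D^{-1}$. Differentiating $\log|C|+z'C^{-1}z$ now gives (a). Condition (b) follows as before, because $C\succeq e^{-M(1+\|\Omega\|)}(I+FF')$ everywhere and $C\preceq O(1)(I+FF')$ on $\mathcal K$.

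Smoothness alone is not enough. Take $r=s=p=1$, $G'G=n$, $z=0$, $\hat\Sigma=1$, $\nu=0$ and $W=(\Omega-1)^2$. Then $\mathrm{ABF}=1$. By (3) and the central limit theorem, $\mathrm{BF}$ tends to the mean of $(1+\xi^2)^{-1/2}$ for $\xi\sim\mathrm N(0,2)$, which is less than $1$.

## Appendix C. Bayes Factors for Strong Signals

*Proof of Proposition 2.* Put $m=n+\nu$, $b=n/(n+1)$ and $x=z^2/(R+z^2)$. Both averages in (3) are gamma integrals, and they give the usual conjugate formula (compare Liang et al., 2008):
$$\mathrm{BF}=(n+1)^{-1/2}(1-bx)^{-(m+2)/2}.$$
Since $m\check\Sigma=(R+z^2)(1-\alpha x)$, formula (2) yields
$$\log\frac{\mathrm{BF}}{\mathrm{ABF}}=-\frac{m+2}2\log(1-bx)-\frac m2\cdot\frac{bx}{1-\alpha x}.\tag{6}$$

In part 1 we have $x\sim T/n$, and (6) expands as
$$x+\tfrac14(1-2\alpha)nx^2+O(x/n+x^2+nx^3).$$
The remainder is $o(x)$ and $nx\to\infty$, which gives the claim.

In part 2, $x$ tends in probability to $x_0=\beta_g^2/(\sigma^2+\beta_g^2)$. So (6) divided by $n/2$ tends to $\psi(x_0)$, where
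$$\psi(x)=-\log(1-x)-\frac x{1-\alpha x},\qquad\psi'(x)=\frac{x(1-2\alpha+\alpha^2x)}{(1-x)(1-\alpha x)^2}.$$
As $\psi(0)=0$ and $\psi'$ has at most one zero in $(0,1)$, Rolle's theorem shows that $\psi$ has at most one zero there. $\square$

*Proof of Proposition 3.* Here $F$ is invertible, so $\phi(z;C)=\phi(\hat\beta_g;V+W)/|F'F|^{1/2}$. The matrices $V$, $W$ and their first two derivatives are bounded on $\mathcal K$. Also $W\succeq M^{-1}(1+\|\Omega\|)^{-1}I$ everywhere. Hence $\log\phi(z;C)$ satisfies (a) and (b) with $\kappa=1$, and so does $\log\phi(0;D)$. For $\alpha=\mathbf 1$ we have $\check\Sigma_i=R_i/(n_i+\nu_i)=\hat\Sigma_i+O(1/n)$. By Lemma 2, $\mathbb E\phi(z;C)$ and $\mathbb E\phi(0;D)$ equal their plug-in values up to factors $1+O(1/n)$.

Write $\check D$ for the plug-in value of $D$. The Wishart normalizing constant and direct substitution give, respectively,
$$\frac{\mathbb E\phi(z;D)}{\mathbb E\phi(0;D)}=\prod_i|I+L_i|^{-(d_i+k_i)/2},\qquad\frac{\phi(z;\check D)}{\phi(0;\check D)}=\prod_i\operatorname{etr}\big(-\tfrac12(n_i+\nu_i)L_i\big).$$
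Inserting these in (3) and (2) completes the proof. $\square$
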